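# The optimal number of neighbors for exact identification of noisy clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering algorithm of Maier, Hein and von Luxburg builds a $k$-nearest neighbor graph on $n$ random points in $\mathbb R^d$, deletes the points of low estimated density, and then deletes the small components. By optimizing an error bound, these authors arrived at a choice of $k$ that is linear in $n$. They left open which $k$ is best for *exact* identification, where the output must also contain few background points. We determine the order of the $k$ that maximizes the true probability of success. If the kernel bandwidth is $h$ and the ratio of background points to cluster points may be at most $\tau\le1$, this order is
$$n\cdot\min\{h^{d^2/(d+1)},\ \tau^2(\tau+h)\}$$
for both the mutual and the symmetric graph. The result holds for $d\ge3$, and for $d=2$ when $\tau\ge h^{3/2}$. For their bandwidth and fixed $\tau$, the optimum is $n^{(5d+4)/((d+1)(d+4))}$ up to a logarithmic factor, so it is neither logarithmic nor linear. We also prove matching upper and lower bounds on the exponent of the part of the error that depends on $k$.

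## 1 Introduction

Many clustering algorithms first turn the data into a graph and then look for well separated parts of this graph. The first step has a free parameter, usually the number $k$ of neighbors to which a point is linked. If $k$ is too small, a cluster falls into pieces. If it is too large, different clusters are joined and noise gets attached to them. Consistency theorems show that a long range of values, from order $\log n$ to order $n$, avoids both problems. They do not say which value in this range is best.

Maier, Hein and von Luxburg [9] studied this question for clusters defined as components of a density level set. They call $k$ optimal if it maximizes the probability that the clusters are identified. For *rough* identification, which ignores background points attached to the clusters, they bound the failure probability from above and minimize the bound. The result is linear in $n$, and they recommend taking $k$ as large as one can afford.

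For *exact* identification the fraction of background points must also tend to zero. Here they expect a trade-off, because a large $k$ attaches groups of background points that a small $k$ would discard. They state the determination of the optimal $k$ as an open problem [9, Section 2].

We solve this problem up to constant factors in all dimensions $d\ge3$, and in the plane outside a window of very small tolerances. Since our statements concern the true maximizer, they require lower bounds on the failure probability. These bounds show that a linear $k$ is not optimal once the bandwidth tends to zero, even for rough identification. They also show when the expected trade-off decides the optimum.

## 2 Main constructions and results

This section describes the setting and the results informally. Precise assumptions and statements are given in Sections 3 and 4.

**Neighborhood graphs.** Let $X_1,\dots,X_n$ be drawn independently from a density $p$ on $\mathbb R^d$. The *symmetric* graph joins two points if one is among the $k$ nearest neighbors of the other. The *mutual* graph joins them if each is among the $k$ nearest neighbors of the other. We fix either type and denote it by $G_k$. Its edge set increases with $k$.

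**The cluster model.** The clusters $C^{(1)},\dots,C^{(m)}$ are the connected components of $L(t)=\{p\ge t\}$. Sample points in $L(t)$ are *cluster points*, and their number is $N_{\rm cl}$. The other sample points are *background points*.

**The clustering algorithm.** We use the algorithm of [9] without change. Let $\hat p$ be a kernel density estimate with bandwidth $h$. A sample point is *retained* if $\hat p(X_i)\ge t-\varepsilon$. The retained points induce a subgraph $G'_k$ of $G_k$. Deleting its components with fewer than $\delta n$ vertices gives the output $\tilde G_k$. Let $N_k$ be the number of background points in $\tilde G_k$. Both $\tilde G_k$ and $N_k$ increase with $k$.

**The cluster identification problem.** The clusters are *roughly identified* if

- all cluster points belong to $\tilde G_k$,
- points of the same cluster are connected in $\tilde G_k$, and
- each component of $\tilde G_k$ contains points of exactly one cluster.

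Exact identification in [9] requires in addition that $N_k/N_{\rm cl}\to0$ almost surely. To compare values of $k$ at a given sample size, we use the events from which this definition is built:
$$\mathcal S_k=\{\text{the clusters are roughly identified and }N_k\le\tau N_{\rm cl}\}.$$
Exact identification means that, for each fixed $\tau>0$, almost surely $\mathcal S_k$ holds for all large $n$. Proposition 8 of [9] uses a tolerance $\tau$ proportional to $\varepsilon$. We cover both choices and those in between. The value $\tau=\infty$ stands for rough identification.

Let $\mathcal R$ be the event that all cluster points are retained. It contains $\mathcal S_k$ and does not depend on $k$. Thus
$$\mathrm P(\mathcal S_k)=\mathrm P(\mathcal R)-e(k),\qquad e(k):=\mathrm P(\mathcal R\setminus\mathcal S_k).$$
We call $e(k)$ the *graph error*. A value of $k$ is optimal exactly when it minimizes $e(k)$.

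**Main results, intuitively.**

**Result 1 (Optimal $k$ for a fixed tolerance).** *For fixed $\tau$, and also for rough identification, the optimal $k$ is of order $nh^{d^2/(d+1)}$.*

**Result 2 (The trade-off with background points).** *If $\tau$ is so small that $\tau^2(\tau+h)<h^{d^2/(d+1)}$, the optimal $k$ drops to order $n\tau^2(\tau+h)$. For $d=2$ we prove this when $\tau\ge h^{3/2}$.*

**Result 3 (Typical samples).** *With high probability, all $k$ from order $\log n$ to order $n$ give the same clustering. The optimum is therefore decided by rare samples.*

**Proof techniques, intuitively.** Edges have length of order $r_k=(k/n)^{1/d}$. Say that an event of probability $e^{-\lambda}$ has cost $\lambda$. On $\mathcal R$ the algorithm can fail in three ways.

1. *A cluster splits.* This needs an unusual number of points in a ball of radius about $r_k$, and has cost of order $k$.
2. *Two clusters merge.* The density estimate need not be wrong along a whole path. About $1/r_k$ stepping stones of radius $h$ suffice, at total cost $nh^d/r_k$.
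3. *Too much background is retained.* The cheapest way is to raise the density by about $\tau$ in a strip of width $\tau+h$ along a cluster boundary, at cost $n\tau^2(\tau+h)$.

Balancing the first two costs gives Result 1. The third cost does not depend on $k$, so comparing costs cannot give Result 2.

For Result 2 we construct samples whose background count lies just below the tolerance and which contain a small island of retained points. The island is discarded at one value of $k$ and attached at all values larger by a constant factor. Such samples turn out to be more likely than all the failures that the larger $k$ repairs.

**Building blocks from the literature.** Connectedness for $k$ of order $\log n$ goes back to Brito et al. [4]. Biau et al. [3] analyze a neighborhood graph on the points of high estimated density. Later work gives guarantees for nearest neighbor cluster trees [6], minimax rates for DBSCAN [11], and separation thresholds for mutual graphs on manifolds [7]. Chaudhuri et al. [6] also show that the mutual graph can require $k$ to grow with the ratio between the maximal density and the level. These results concern conditions for success and do not locate the maximizer of its probability. The error of kernel level set estimates, without a graph, is studied in [5, 10].

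Our splitting configuration, a ball surrounded by an empty shell and a dense shell, is adapted from Balister et al. [2]. Linking points to neighbors of higher density is an old idea [8]. Large deviations for continuous paths in excursion sets of Gaussian fields, a relative of our second failure, are treated by Adler et al. [1]. Change of measure and the replacement of sample points one at a time are standard devices.

## 3 General assumptions and notation

**Density and clusters.** Let $d\ge2$ and $t>0$. The density $p$ is strictly positive and twice continuously differentiable, and it is bounded together with these derivatives. We write $\mu$ for its measure and $\Lambda=\sup|\nabla p|$. We assume that $\nabla p\ne0$ on $\{p=t\}$, that $m\ge2$, and that $0<2\delta<\mu(C^{(i)})$ for all $i$. A mixture of well separated Gaussians at a suitable level is an example.

**Density estimation.** The kernel $K\ge0$ is radial and Lipschitz, is supported in the unit ball, and has integral one. We put $K_h=h^{-d}K(\cdot/h)$ and $\hat p(x)=\frac1n\sum_iK_h(x-X_i)$.

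**Constants.** Fix $h_0>0$. The letters $c,C$ denote positive constants that depend only on $p,t,K,\delta,h_0$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$. For example, Taylor's formula gives
$$|K_h*p-p|\le Ch^2,\qquad|\nabla(K_h*p)-\nabla p|\le Ch.\tag{1}$$

**Geometry of the clusters.** Since $p$ is Lipschitz and integrable, the sets $\{p\ge s\}$ with $s>0$ are compact. Fix $s_0\in(0,t/4)$ and $\gamma>0$ such that $|\nabla p|\ge\gamma$ on $\{|p-t|\le2s_0\}$. The gradient flow shows that for $|s-t|\le2s_0$ the set $\{p\ge s\}$ has exactly $m$ components, which are path connected and nested as $s$ varies.

Let $D^{(i)}$ be the component of $\{p\ge t-2s_0\}$ containing $C^{(i)}$. These sets are at positive distance from each other. For $i=1,2$, fix a closed ball $B_i\subset C^{(i)}$ with center $z_i$ on which $p>t+s_0$. Fix a closed ball $\Omega$ containing the $1$-neighborhood of $\{p\ge t/2\}$.

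Put $\Sigma(s)=\{t-s\le p<t\}$. By the coarea formula,
$$\operatorname{vol}\{|p-t|\le s\}\le Cs,\qquad\mu(\Sigma(s)\cap D^{(i)})\ge cs\qquad(0<s\le2s_0).\tag{2}$$
For small $h$, all $s>0$ and all $y$, we also have
$$\mu\big(\Sigma(s)\cap B(y,2h)\big)\le Ch^{d-1}\min\{s,h\}.\tag{3}$$
This is clear for $s\ge h$. If $s<h$ and the intersection is nonempty, the derivative of $p$ in the direction of $\nabla p(y)$ is at least $\gamma/2$ on the ball. Each line in that direction then meets the intersection in length at most $2s/\gamma$.

**Further notation.** Let $e_1$ be the first unit vector. Since $K$ is radial, $\kappa=\int_{B(e_1/2,1/2)}K$ is positive. Put $H=\sup p+2t/\kappa$.

| Symbol | Meaning |
|---|---|
| $r_k$ | $(k/n)^{1/d}$ |
| $\bar\tau$ | $\min\{\tau,1\}$ |
| $\alpha$ | $h^{d^2/(d+1)}$ |
| $\omega$ | $\bar\tau^2(\bar\tau+h)$ |
| $\tilde\omega$ | $\omega+h^{d+2}$ |
| $\Phi(k)$ | $\min\{k,\ nh^d/r_k,\ n\omega\}$ |
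| $k_{\min},\ k_{\max}$ | $\lceil C_0\log n\rceil$ and $\lfloor c_0n\rfloor$, for a large constant $C_0$ and a small constant $c_0$ |

## 4 Exact statements of the main results

There is a constant $A$, depending only on $p,t,K,\delta,h_0$, such that the theorems below hold whenever $n\ge2$ and the following conditions are met.

- *Condition 1:* $h\ge h_0(\log n/n)^{1/(d+4)}$.
- *Condition 2:* $Ah^2\le\varepsilon\le\bar\tau/A$.

These conditions allow small fixed $h$ and $\varepsilon$, as in Theorems 1–3 of [9]. They also allow the sequences of Theorem 4 of [9].

**Theorem 1 (Optimal $k$).** *For the mutual and for the symmetric graph, every maximizer $k^*$ of $\mathrm P(\mathcal S_k)$ over $1\le k\le n-1$ satisfies*
$$c\,n\min\{\alpha,\omega\}\le k^*\le C\,n\min\{\alpha,\tilde\omega\}.$$
*In particular, if $d\ge3$, or if $d=2$ and $\tau\ge h^{3/2}$, then*
$$k^*\asymp n\min\{h^{d^2/(d+1)},\ \bar\tau^2(\bar\tau+h)\}.$$

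For fixed $h$ and $\tau=\infty$, the optimum is linear in $n$, as [9] predicts. The proportion $k/n$ proposed there does not depend on $h$, whereas the true optimal proportion tends to zero with $h$.

Now take the parameters used for exact identification in [9], namely $h\asymp(\log n/n)^{1/(d+4)}$ and $\varepsilon$ a large multiple of $h^2$. For every fixed $\tau$ and large $n$,
$$k^*\asymp n^{\frac{5d+4}{(d+1)(d+4)}}(\log n)^{\frac{d^2}{(d+1)(d+4)}}.$$
For the smallest tolerance $\tau=A\varepsilon$ we have $\omega\asymp h^5$, which is below $\alpha$ exactly when $d\le5$. Up to logarithmic factors, the optimal values are as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\tau$ fixed | $n^{7/9}$ | $n^{19/28}$ | $n^{3/5}$ | $n^{29/54}$ | $n^{17/35}$ |
| $\tau=A\varepsilon$ | between $n^{1/6}$ and $n^{1/3}$ | $n^{2/7}$ | $n^{3/8}$ | $n^{4/9}$ | $n^{17/35}$ |

The next theorem measures the loss from other choices of $k$. It needs no extra restriction in the plane.

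**Theorem 2 (Exponent of the graph error).** *For $k_{\min}\le k\le k_{\max}$,*
$$e^{-C\Phi(k)}\le e(k)\le e^{-c\Phi(k)}.$$
*For $k>k_{\max}$ we have $e(k)\ge e^{-Cnh^d}$.*

Thus, for fixed $\tau$, a linear $k$ gives an exponent of order at most $nh^d$. The optimal exponent is larger by a factor of order $h^{-d/(d+1)}$.

**Theorem 3 (Typical samples).** *With probability at least $1-n^{-4}$, all $k\in[k_{\min},k_{\max}]$ give the same components as vertex sets, the clusters are roughly identified, and $c\varepsilon\le N_k/N_{\rm cl}\le C\varepsilon$.*

So no $k$ in this range meets a tolerance below $c\varepsilon$, except with negligible probability. Condition 2 covers the remaining tolerances up to a constant factor.

## 5 Proofs

Proposition 1 bounds the graph error from above, and Proposition 7 bounds it from below. Proposition 11 establishes the trade-off. The theorems are deduced in Section 5.2.

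The constant $c_0$ is chosen so that $r_k$, for $k\le k_{\max}$, lies below the finitely many geometric thresholds that appear. The constant $A$ is chosen last. Conditions 1 and 2 give
$$h,\varepsilon\le\frac1A,\qquad\frac{\log n}{nh^d}\le Ch^4,\qquad n\min\{\alpha,\omega,\varepsilon,h^{d+2}\}\ge nh^{d+3}\ge cA\log n.\tag{4}$$
In particular, we may assume that $n$ is large and that any term $Ch^2$ is at most $\varepsilon/2$.

We use three classical inequalities.

- *Chernoff.* A sum of independent indicators with mean at most $\lambda$ is at least $3\lambda/2$ with probability at most $e^{-\lambda/12}$. If its mean is at least $\lambda$, it is at most $2\lambda/3$ with probability at most $e^{-\lambda/18}$.
- *Bernstein.* Let $Z$ be a sum of independent centered variables bounded by $\beta$ in absolute value, and let $V=\operatorname{Var}Z$. Then $\mathrm P(|Z|>\sqrt{2Vu}+\beta u)\le2e^{-u}$.
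- *Berry–Esseen.* For the same $Z$, the distribution function of $Z/\sqrt V$ differs from the standard normal one by at most $\beta/\sqrt V$.

### 5.1 Main propositions for cluster identification

**Proposition 1 (Upper bound on the graph error).** *For $k_{\min}\le k\le k_{\max}$ we have $e(k)\le e^{-c\Phi(k)}$.*

*Proof.* Suppose that $\mathcal R$ and the following events hold:

1. the event $\mathcal N_k$ of Lemma 2;
2. each cluster contains more than $\delta n$ points;
3. no path in $G'_k$ joins different clusters;
4. fewer than $\delta\bar\tau n$ background points are retained.

By Lemma 3, the points of each cluster are connected in $G'_k$. Their component survives by event 2 and meets no other cluster by event 3. By event 4, no component consisting only of background points survives, and $N_k\le\tau N_{\rm cl}$. Hence $\mathcal S_k$ holds.

Lemmas 2, 5 and 6 and the Chernoff bound now give
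$$e(k)\le e^{-ck}+me^{-cn}+e^{-cnh^d/(r_k+h)}+3e^{-cn\omega}.$$
The quantity $nh^d/(r_k+h)$ is at least $nh^d/(2r_k)$ if $r_k\ge h$, and at least $k/2$ otherwise. Since $\Phi(k)$ is large, the prefactors can be absorbed. $\square$

We will also need the next lemma for independent points with different densities $q_1,\dots,q_n$. Their *average density* is $q=\frac1n\sum_iq_i$.

**Lemma 2 (Balls and edges).** *Suppose that $p/2\le q\le H$. For $0<s\le1$, with probability at least $1-Cs^{-d}e^{-cns^d}$, every ball of radius $s$ centered within distance $1$ of $\Omega$ contains between $cns^d$ and $Cns^d$ points.*

*Moreover, there are constants $0<a\le1\le b$ such that, for $k_{\min}\le k\le k_{\max}$, the following event $\mathcal N_k$ fails with probability at most $e^{-ck}\le n^{-5}$:*

*(i) every ball of radius $ar_k$ centered in $\Omega$ contains a sample point;*

*(ii) sample points in $\Omega$ at distance at most $3ar_k$ are adjacent in both graphs;*

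*(iii) in both graphs, every edge with an endpoint in $\Omega$ has length at most $br_k$.*

*Proof.* Take an $s/2$-net of the possible centers, of size at most $Cs^{-d}$. Each ball in question contains a ball of radius $s/2$ around a net point and is contained in a ball of radius $2s$ around it. These balls have $q$-mass of order $s^d$, so the Chernoff bound proves the first claim.

Choose $a$ so small that the upper count for radius $3ar_k$ is at most $k$. This gives (ii), and the lower count for radius $ar_k$ gives (i).

Choose $b$ so large that the lower count for radius $s=br_k/2$ exceeds $k$. Let $x\in\Omega$ and $y$ be sample points with $|x-y|>2s$. Consider the ball of radius $s$ centered on the segment $[x,y]$ at distance $s$ from $x$. Its points other than $x$ are at distance less than $|x-y|$ from both $x$ and $y$. So neither of $x,y$ is among the $k$ nearest neighbors of the other, which gives (iii).

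The total failure probability is at most $Cne^{-ck}$, and a large $C_0$ absorbs the prefactor. $\square$

**Lemma 3 (Within-cluster connectedness).** *Assume $\mathcal N_k$ and put $\rho=ar_k$. Every sample point $x$ with $|p(x)-t|\le s_0$ has a neighbor $x'$ in $G_k$ with*
$$|x'-x|\le3\rho,\qquad p(x')\ge p(x)+\gamma\rho/2.$$
*The points of each cluster induce a connected subgraph of $G_k$.*

*Proof.* Put $u=\nabla p(x)/|\nabla p(x)|$ and choose a sample point $x'\in B(x+2\rho u,\rho)$. It is adjacent to $x$, and $p(x')-p(x)\ge\gamma\rho-C\rho^2\ge\gamma\rho/2$.

Repeating this step joins each sample point of $C^{(i)}$, within $C^{(i)}$, to one in $C^{(i)}\cap\{p\ge t+s_0\}$. This set is path connected, and its $\rho$-neighborhood lies in $C^{(i)}$. Given two sample points in it, mark a connecting path at steps of length at most $\rho$, and choose a sample point within $\rho$ of each mark. Consecutive choices are equal or adjacent. $\square$

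The two remaining failures both require retained points at which the density is too low. Write $s(x)=t-p(x)$. A *witness set* is a set of retained points $y_1,\dots,y_J$ at mutual distances greater than $2h$, with $s(y_j)\ge4\varepsilon$ for all $j$. Its *energy* is $E=nh^d\sum_js(y_j)^2$.

**Lemma 4 (Witness sets).** *For $\lambda>0$, a witness set of energy at least $\lambda$ exists with probability at most $e^{-c\lambda}$.*

*Proof.* Fix a set $I$ of $J\ge1$ indices. Condition on the positions $y_j$ of these points, and assume that they satisfy the requirements on distances, on $s_j=s(y_j)$ and on the energy. Put
$$\varphi(x)=\eta\sum_js_jK\big((y_j-x)/h\big).$$
The summands have disjoint supports, so $0\le\varphi\le1$ for a small constant $\eta>0$. If all $y_j$ are retained, then
$$\sum_{i\notin I}\varphi(X_i)\ge\eta\sum_js_j\big(nh^d(t-\varepsilon)-K(0)\big).$$
By (1),
$$\int\varphi\,d\mu\le\eta h^d\sum_js_j(t-s_j+Ch^2),\qquad\int\varphi^2d\mu\le C\eta^2h^d\sum_js_j^2.$$
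Use $e^\varphi\le1+\varphi+\varphi^2$, Markov's inequality and (4). For small $\eta$, the conditional probability that all $y_j$ are retained is at most
$$\exp\Big(-\eta nh^d\sum_js_j(s_j-\varepsilon-Ch^2-C\eta s_j)\Big)\le e^{-\eta E/2}.$$
We have $E\ge16Jnh^d\varepsilon^2\ge cA^2J\log n$, so this bound is at most $n^{-2J}e^{-\eta\lambda/4}$. Now sum over the at most $n^J$ sets $I$ and over $J$. $\square$

**Lemma 5 (Connections between clusters).** *The probability that $\mathcal N_k$ holds and a path in $G'_k$ joins two clusters is at most $e^{-cnh^d/(r_k+h)}$.*

*Proof.* Follow such a path from $C^{(i)}$ to its first vertex outside $D^{(i)}$. These edges have length at most $br_k$, which is less than the distance between the sets $D^{(j)}$. So $p$ falls from at least $t$ to below $t-2s_0$, in steps of size at most $\Lambda br_k$.

Divide $[t-2s_0,t-s_0]$ into intervals of length $\Lambda(br_k+2h)$, discarding the remainder. Each interval contains the value of $p$ at a vertex of the path. Taking one vertex from every second interval gives a witness set of at least $c/(r_k+h)$ points, each with $s(y)\ge s_0$. Apply Lemma 4. $\square$

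**Lemma 6 (Number of background points).** *The probability that at least $\delta\bar\tau n$ background points are retained is at most $3e^{-cn\omega}$.*

*Proof.* By (2), there is a constant $c_1$ such that $\sigma=c_1\bar\tau$ satisfies $\mu(\Sigma(\sigma))\le\delta\bar\tau/4$. Condition 2 gives $\sigma\ge4\varepsilon$.

Among the retained points with $s(x)>\sigma$, choose one with the largest $s(x)$, discard all those within distance $2h$ of it, and repeat. This yields a witness set $y_1,\dots,y_J$, possibly empty. All retained background points lie in
$$Z=\Sigma(\sigma)\cup\bigcup_j\big(\Sigma(s(y_j))\cap B(y_j,2h)\big).$$
For $s\ge\sigma$ we have $\sigma\max\{\sigma,h\}\min\{s,h\}\le hs^2$, as one sees by separating the cases $\sigma\le h$ and $\sigma>h$. Hence (3) gives
$$\mu(Z)\le\frac{\delta\bar\tau}4+\frac{CE}{n\sigma\max\{\sigma,h\}}.$$

Put $\lambda=c_2n\omega\le2c_2n\bar\tau$ for a small constant $c_2$. By Lemma 4, $E\ge\lambda$ has probability at most $e^{-cn\omega}$. If $E<\lambda$, then
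$$\mu(Z)\le\frac{\delta\bar\tau}2,\qquad J\le\frac{\lambda}{nh^d\sigma^2}\le\frac\lambda{\log n}\le\frac{\delta\bar\tau n}4.$$
There are at most $2e^\lambda$ index sets of size at most $\lambda/\log n$. Fix one and condition on the positions of its points, which determine a set $Z$ by the formula above. If $\mu(Z)\le\delta\bar\tau/2$, the probability that at least $3\delta\bar\tau n/4$ of the other points fall in $Z$ is at most $e^{-\delta\bar\tau n/24}$. For small $c_2$, the union bound over the index sets gives $2e^{-c\bar\tau n}$. Since $\omega\le2\bar\tau$, the lemma follows. $\square$

We now show that each of the three failures occurs at the stated cost.

**Proposition 7 (Lower bounds on the graph error).** *Let $k_{\min}\le k\le k_{\max}$.*

*(a) $e(j)\ge e^{-Ck}$ for all $j\le k$.*

*(b) If $ar_k\ge h$, then $e(j)\ge e^{-Cnh^d/r_k}$ for all $j\ge k$.*

*(c) If $\tau$ is below a small constant $\tau_1$, then $e(k)\ge e^{-Cn\omega}$.*

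The proof follows three lemmas on perturbed densities. For a bounded integrable function $f$, put
$$p_f=p+f-\frac{\int f}{\operatorname{vol}B_2}\,\mathbf 1_{B_2}.$$
Call $f$ *admissible* if $0\le p_f\le H$ and $|\int f|\le\frac12\min\{\delta,\ s_0\operatorname{vol}B_2\}$. Then $p_f$ is a probability density, and the normalizing term is at most $s_0/2$ in absolute value. If also $f\ge0$, then $p_f\ge p/2$, so Lemma 2 applies.

**Lemma 8 (Change of measure).** *Let $\mathrm Q$ be the law of independent points with densities $p_{f_1},\dots,p_{f_n}$, where the $f_i$ are admissible and $\int f_i^2/p\le\chi$. Then $\mathrm P(\mathcal E)\ge\mathrm Q(\mathcal E)^2e^{-Cn\chi}$ for every event $\mathcal E$.*

*Proof.* By the Cauchy–Schwarz inequality, $(\int f_i)^2\le\chi$. Hence
$$\int p_{f_i}^2/p=1+\int(p_{f_i}-p)^2/p\le1+C\chi.$$
A second application gives $\mathrm Q(\mathcal E)^2\le\mathrm P(\mathcal E)\prod_i\int p_{f_i}^2/p$. $\square$

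**Lemma 9 (The density estimate).** *Let the points be independent with average density $p_f$, where $f$ is admissible. Put $\xi=\hat p-K_h*p_f$. There is a constant $C_1\ge1$ such that the following event $\mathcal D$ has probability at least $1-n^{-5}$:*
$$|\xi(X_i)|\le C_1h^2\ \text{ for all }i,\qquad|\xi(x)-\xi(x')|\le C_1h|x-x'|+\tfrac1n\ \text{ for all }x,x'\in\Omega.$$
*On $\mathcal D$, a cluster point $x$ is retained if $f\ge0$ on $B(x,h)$.*

*Proof.* Condition on $X_i$. Its own contribution to $\xi(X_i)$ is at most $C/(nh^d)$. By Bernstein's inequality and (4), the other points contribute at most $C\sqrt{\log n/(nh^d)}\le Ch^2$, except with probability $n^{-7}$.

For fixed $x,x'$, the variables $K((x-X_i)/h)-K((x'-X_i)/h)$ are bounded by $\beta=C|x-x'|/h$ and have total variance at most $C\beta^2nh^d$. So $|\xi(x)-\xi(x')|\le Ch|x-x'|$, except with probability $n^{-6d-7}$. Apply this to all pairs in an $n^{-3}$-net of $\Omega$. The bound extends to $\Omega$ with error $1/n$, because $\xi$ has Lipschitz constant at most $Ch^{-d-1}\le Cn$.

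For the last claim, note that $p\ge t+s_0$ within distance $h$ of $B_2$. Together with (1), this gives $K_h*p_f(x)\ge t-Ch^2$. Thus $\hat p(x)\ge t-\varepsilon$. $\square$

**Lemma 10 (Raising the density along a boundary).** *Let $c_3$ be a small constant and $0\le\theta\le\bar\theta\le c_3$. Let $0\le g\le c_3$ vanish outside $D^{(1)}$, and put*
$$T=\{x\in D^{(2)}:|p(x)-t|\le\bar\theta+2\varepsilon+2\Lambda h\},\qquad f=g+\theta\mathbf 1_T.$$
*Then $f$ is admissible. For independent points with average density $p_f$, the following hold with probability at least $1-Cn^{-5}$.*

*(a) $\mathcal R$ holds. Each cluster contains more than $\delta n$ points, and these are connected in $G'_{k_{\min}}$.*

*(b) All retained points lie in $\bigcup_iD^{(i)}$. If $i\ge2$ or $g=0$, those in $D^{(i)}$ are connected to $C^{(i)}$ in $G'_{k_{\min}}$.*

*(c) At least $c_4n(\theta+\varepsilon)$ background points in $D^{(2)}$ are retained, for a constant $c_4>0$. At most $Cn(\theta+\varepsilon)$ retained background points are farther than $h$ from the support of $g$.*

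*Proof.* Admissibility is clear for small $c_3$. Assume $\mathcal D$ and $\mathcal N_{k_{\min}}$. Each cluster has $p_f$-mass at least $3\delta/2$. So (a) follows from Lemmas 3 and 9 and the Chernoff bound.

Since $p_f\le p+f$, a retained point satisfies
$$p(x)\ge t-\theta-2\varepsilon-\sup g\ge t-s_0.$$
This proves the first claim in (b). The term $\sup g$ can be dropped if $x$ is farther than $h$ from the support of $g$. With (2), (4) and the Chernoff bound, this proves the upper bound in (c).

Now let $x\in D^{(i)}\cap\Sigma(\theta+2\varepsilon)$, where $i\ge2$ or $g=0$. On $B(x,2h)$ the difference $p_f-p$ is constant. It equals $\theta$ if $i=2$, because the ball lies in $T$ and $T$ misses $B_2$. Otherwise it equals zero. Hence $K_h*p_f-K_h*p$ equals the same constant on $B(x,h)$. In particular, all sample points in $D^{(2)}\cap\Sigma(\theta+\varepsilon/2)$ are retained. The lower bound in (c) follows from (2) and the Chernoff bound.

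Finally, let $x$ be a retained background point in such a set $D^{(i)}$. Then $x\in\Sigma(\theta+2\varepsilon)$. Take $x'$ from Lemma 3 with $\rho=ar_{k_{\min}}$. Here $an^{-1/2}\le\rho\le h/3$, by (4). Using (1) and $\mathcal D$, we get
$$\hat p(x')-\hat p(x)\ge\gamma\rho/2-Ch\rho-1/n>0.$$
So $x'$ is retained, lies in $D^{(i)}$ and has larger density than $x$. Repeating the step leads into $C^{(i)}$. $\square$

*Proof of Proposition 7.* In each part we find an admissible $f$ such that, under $p_f$, the required failure and $\mathcal R$ hold together with probability at least $1/2$. Lemma 8 then gives the bound.

(a) For a radius $r$ to be chosen, define $f$ by
$$(p+f)(x)=\begin{cases}H&\text{if }|x-z_1|\le r\ \text{ or }\ 5r\le|x-z_1|\le7r,\\0&\text{if }r<|x-z_1|<5r,\\p(x)&\text{otherwise.}\end{cases}$$
Let $r_0\asymp r_k$ satisfy $nH\operatorname{vol}B(0,r_0/2)=4k$. For a small constant $c'$, put $r=r_0$ if $r_0\le c'h$, and $r=\max\{r_0,h\}$ otherwise. Then $r\le Cr_k$. Hence $f$ is admissible, $B(z_1,7r+h)\subset B_1$, and $\int f^2/p\le Ck/n$.

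With probability at least $1-Ce^{-ck}$, more than $k$ points lie in the inner ball and in every ball of radius $r$ centered on the sphere $|z-z_1|=6r$. This follows from the Chernoff bound and an $r/2$-net of the sphere.

On this event, points of the inner ball have all their $k$ nearest neighbors inside it. A point at distance $s\ge5r$ from $z_1$ has $k$ other points within distance $|s-6r|+r<s-r$, so none of its $k$ nearest neighbors lies in the inner ball. Thus the points of $C^{(1)}$ are not connected in $G_j$ for any $j\le k$.

It remains to check that $\mathcal D$ implies $\mathcal R$.

- Suppose that $r\le c'h$. Then $|K_h*f|\le C(r/h)^d\le s_0$, so all points in $B_1$ are retained. Lemma 9 covers the other cluster points.
- Suppose that $r\ge h$. Each sample point $x\in B(z_1,7r)$ lies in a ball of radius $r$ on which $p_f=H$. That ball contains a ball of radius $h/2$ with $x$ on its boundary. So $K_h*p_f(x)\ge\kappa H\ge t$, and $x$ is retained. Lemma 9 again covers the other cluster points.

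(b) Choose at most $C/r_k$ points $w_l$ along the segment from $z_1$ to $z_2$, including its endpoints, at steps of length at most $ar_k$. Let $f=t$ on $\bigcup_lB(w_l,2h)$ and $f=0$ elsewhere. Both $\int f$ and $\int f^2/p$ are at most $Ch^d/r_k\le Ch$. In particular, $f$ is admissible.

With probability at least $1/2$, the events $\mathcal D$ and $\mathcal N_k$ hold and each $B(w_l,h)$ contains a sample point. These points are retained, since $K_h*p_f\ge t$ there. Consecutive ones are within distance $3ar_k$. So $C^{(1)}$ and $C^{(2)}$ are joined in $G'_j$ for all $j\ge k$, which excludes $\mathcal S_j$. Lemma 9 gives $\mathcal R$.

(c) Apply Lemma 10 with $g=0$ and $\theta=\bar\theta=2\tau/c_4$. It gives $\mathcal R$ and $N_k\ge2\tau n>\tau N_{\rm cl}$. By (2), $\int f^2/p\le C\tau^2(\tau+h)$. $\square$

The last proposition compares two values of $k$ on the same sample.

**Proposition 11 (The trade-off).** *There are constants $\tau_0,C_2>0$ with the following property. If $\tau\le\tau_0$, there is a $k_0$ such that $\mathrm P(\mathcal S_k)<\mathrm P(\mathcal S_{k_0})$ for all $k\ge C_2n\tilde\omega$.*

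*Proof.* We choose constants $M\ge100$, $C_*$ and $\tau_0$, in this order. Within this proof, $c$ and $C$ do not depend on $C_*$ or $\tau_0$. Put
$$k_0=\lceil C_*n\tilde\omega\rceil,\qquad k_1=\lceil(8b/a)^dk_0\rceil,$$
$$r=br_{k_0},\qquad\ell=M(h+r+\varepsilon),\qquad\nu=r/\ell\le1/100.$$
Since $h^2\le\varepsilon\le\tau$, a small $\tau_0$ makes $\ell$ as small as we wish. With (4), we may also assume that $k_{\min}\le k_0\le k_1\le k_{\max}$ and $\tau<\delta$.

As $d\ge2$, we have $\tilde\omega\ge\max\{h\varepsilon^2,h^{d+2}\}\ge(h\max\{h,\varepsilon\})^d$. It follows that $r\ge C_*^{1/d}h\max\{h,\varepsilon\}$ and $\nu\ge\min\{C_*^{1/d}h,1\}/(3M)$. For large $C_*$, therefore,
$$\nu\ge C_1h,\qquad\ell\nu^2=r\nu\ge h^3.\tag{5}$$

*Step 1: What a larger $k$ can gain.* Let $k\ge k_0$. Suppose that $\mathcal S_k$ and $\mathcal N_{k_0}$ hold and that every cluster contains more than $\delta n$ points. By Lemma 3, each cluster is connected in $G'_{k_0}$ and survives. By monotonicity, no two clusters are joined, and $N_{k_0}\le N_k\le\tau N_{\rm cl}<\delta n$. Thus $\mathcal S_{k_0}$ holds. Consequently
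$$\mathrm P(\mathcal S_k\setminus\mathcal S_{k_0})\le e^{-ck_0}\le e^{-cC_*n\tilde\omega}.$$
We shall prove that
$$\mathrm P(\mathcal E)\ge e^{-Cn\tilde\omega}\qquad\text{for }\ \mathcal E=\mathcal S_{k_0}\setminus\bigcup_{k\ge k_1}\mathcal S_k.\tag{6}$$
For large $C_*$, the two bounds give $\mathrm P(\mathcal S_{k_0})>\mathrm P(\mathcal S_k)$ for all $k\ge k_1$, as required.

*Step 2: A density with an island.* Fix $x_0\in\partial C^{(1)}$ and choose coordinates in which $\nabla p(x_0)$ points in the direction $-e_1$. Put $d_0=3+20/\gamma$, $x_*=x_0+d_0\ell e_1$ and $x(y)=x_*+\ell y$. For $|y|\le d_0+3$,
$$p(x(y))=t-|\nabla p(x_0)|\,\ell\,(d_0+y_1)+O(\ell^2).\tag{7}$$
Write $y=(y_1,y')$ and define
$$F(y)=y_1^2(1-y_1)-|y'|^2=y_1^2(2-y_1)-|y|^2.$$
The set $\{F\ge0\}$ consists of a bounded part in $\{y_1\ge0\}$ and an unbounded part in $\{y_1\le0\}$. They touch only at the origin. The bounded part will become the island.

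Let $\kappa_2=\frac12\int u_1^2K(u)\,du\le\frac1{2d}$, and define a cubic polynomial $\psi$ by
$$\psi(x(y))=t-\varepsilon+\ell\big(F(y)-4\nu^2-\kappa_2(h/\ell)^2\Delta F(y)\big).$$
Convolution with $K_h$ acts on cubic polynomials as $1+\kappa_2h^2\Delta$. Since $\Delta F=4-6y_1-2d$ is affine,
$$(K_h*\psi)(x(y))=t-\varepsilon+\ell\big(F(y)-4\nu^2\big).\tag{8}$$

Let $g=\max\{\psi-p,0\}$ on $B(x_*,(d_0+3)\ell)$ and $g=0$ elsewhere. Then $0\le g\le C\ell$, the support of $g$ lies in $D^{(1)}$, and $p+g\ge\psi$ on this ball. For $|y|\le3$ we have $F\ge-18$, and (7) gives
$$\psi(x(y))\ge t-19\ell\ge p(x(y)).$$
So $p+g=\psi$ on $B(x_*,3\ell)$, and all sample points in this smaller ball are background points.

*Step 3: A sequence of samples.* Put $\bar\theta=2\tau/c_4$ and take $T$ from Lemma 10. The densities $p_g$ and $p_{g+\bar\theta\mathbf 1_T}$ agree outside $D^{(2)}$. We can therefore draw independent, identically distributed pairs $(Y_i,Y_i')$ with these marginals, such that $Y_i=Y_i'$ unless both lie in $D^{(2)}$. Consider the samples
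$$X^{(j)}=(Y_1',\dots,Y_j',Y_{j+1},\dots,Y_n),\qquad0\le j\le n.$$
The average density of $X^{(j)}$ is that of Lemma 10 with $\theta=j\bar\theta/n$. With probability at least $1-Cn^{-4}$, all $n+1$ samples satisfy

- the conclusions of Lemma 10;
- the events $\mathcal D$, $\mathcal N_{k_0}$ and $\mathcal N_{k_1}$;
- the ball counts of Lemma 2 for the radii $h$, $\ell/50$ and $(d_0+4)\ell$.

The value $\xi(x_*)$ is the same for all $j$. It is a sum of independent centered terms bounded by $C/(nh^d)$, and its variance satisfies $v^2\asymp1/(nh^d)$. By (4), $v\le Ch^2$. The Berry–Esseen inequality shows that $|\xi(x_*)|\le h^3/2$ has probability at least
$$c\min\{1,h^3/v\}-Cv\ge ch-Ch^2\ge2/n.$$
Hence this inequality and all the events listed above hold together with probability at least $1/n$. We assume them in Steps 4 and 5.

*Step 4: The island is discarded at $k_0$ and attached at $k_1$.* Fix any $j$. By $\mathcal D$, (5) and $1/n\le h^3/2$, we have $|\xi(x(y))|\le\ell(\nu|y|+\nu^2)$ for $|y|\le d_0+2$. Together with (8), this gives
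$$\frac{\hat p(x(y))-(t-\varepsilon)}{\ell}\le F(y)+\nu|y|-3\nu^2\qquad(|y|\le2),\tag{9}$$
$$\frac{\hat p(x(y))-(t-\varepsilon)}{\ell}\ge F(y)-\nu|y|-5\nu^2\qquad(|y|\le d_0+2).\tag{10}$$
For the rest of this step we use the coordinates $y$. In them, the edges of $G_{k_0}$ in this region have length at most $\nu$.

Let $U=\{y_1>0,\ |y|<2\}$. An edge of $G_{k_0}$ that leaves $U$ has an endpoint $y\in U$ with $y_1\le\nu$ or $|y|\ge2-\nu$. In the first case, the right side of (9) is at most
$$2\nu^2+(\nu|y|-|y|^2)-3\nu^2\le-\tfrac34\nu^2.$$
In the second case it is at most $\frac{32}{27}-(2-\nu)^2+2\nu<0$. So this endpoint is not retained, and no edge of $G'_{k_0}$ leaves $U$. Since $U$ contains at most $Cn\ell^d<\delta n$ points, none of them belongs to $\tilde G_{k_0}$.

Next consider
$$\Gamma=\big\{y:\ |y|\le d_0+2,\ \ y_1\le\tfrac12,\ \ |y_1|\ge\max\{9\nu,4|y'|\}\big\}.$$
On $\Gamma$ we have $F\ge\frac7{16}y_1^2$ and $\nu|y|+5\nu^2\le\frac15y_1^2$. By (10), all sample points in $\Gamma$ are retained. The set $\Gamma$ contains the $\nu$-neighborhoods of the ball $V=B(e_1/3,1/50)\subset U$ and of the two segments
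$$[-(d_0+1)e_1,\ -10\nu e_1],\qquad[10\nu e_1,\ e_1/3].$$

Every ball of radius $\nu$ in this region contains a sample point, by $\mathcal N_{k_0}$. Points at distance at most $24\nu$ are adjacent in $G_{k_1}$, by $\mathcal N_{k_1}$. Starting from any sample point of $V$, we can therefore follow a chain of retained points to the center of $V$ and then along the two segments. The step between the segments has length at most $22\nu$. The chain ends within distance $\nu$ of $-(d_0+1)e_1$, hence in $C^{(1)}$, by (7).

Thus all sample points of $V$ belong to $\tilde G_k$ for every $k\ge k_1$. Since $\ell\ge Mh$, the ball count for $V$ yields
$$N_k\ge N_{k_0}+c_5M^dnh^d\qquad(k\ge k_1),\tag{11}$$
where $c_5$ does not depend on $M$.

*Step 5: Reaching the tolerance.* Let $W_j$ be the value of $N_{k_0}-\tau N_{\rm cl}$ for the sample $X^{(j)}$. For $j=0$, Lemma 10(c), the ball count for radius $(d_0+4)\ell$ and the bound $\tilde\omega\le3\tau^2$ give
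$$N_{k_0}\le Cn(\varepsilon+\ell^d)\le Cn(\tau/A+C_*\tau^2)\le\delta\tau n.$$
So $W_0\le0$. For $j=n$, Lemma 10 gives $N_{k_0}\ge2\tau n$, so $W_n>0$.

We claim that
$$|W_{j+1}-W_j|\le C_3nh^d,\tag{12}$$
where $C_3$ does not depend on $M$. All retained points lie in the sets $D^{(i)}$, and no edge of $G_{k_0}$ joins two of these sets. We may therefore count in each set separately.

For $i\ne2$, the value of $\hat p$ at a sample point of $D^{(i)}$ and its $k_0$ nearest neighbors are determined by the points within distance $\max\{h,r\}$. These points do not move. Hence the contribution of $D^{(i)}$ to $N_{k_0}$ does not depend on $j$.

In $D^{(2)}$, every retained background point contributes, by Lemma 10. Passing from $j$ to $j+1$ moves at most one point. This can change retention only within distance $h$ of its old or new position, and so for at most $Cnh^d$ points. As $N_{\rm cl}$ changes by at most one, (12) follows.

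Fix $M$ so that $c_5M^d>C_3$. Choose $j$ with $W_j\le0<W_{j+1}$. The sample $X^{(j)}$ lies in $\mathcal S_{k_0}$: its clusters are retained, connected, large enough and separated, and $N_{k_0}\le\tau N_{\rm cl}<\delta n$. By (11) and (12), it has $N_k>\tau N_{\rm cl}$ for all $k\ge k_1$. Hence $X^{(j)}\in\mathcal E$.

*Step 6: The cost.* With probability at least $1/n$, one of the $n+1$ samples lies in $\mathcal E$. So for some deterministic $j$, the law $\mathrm Q$ of $X^{(j)}$ satisfies $\mathrm Q(\mathcal E)\ge1/(n(n+1))$. Lemma 8 applies with
$$\chi\le C\big(\ell^{d+2}+\tau^2(\tau+h)\big)\le C\big(h^{d+2}+\varepsilon^{d+2}+r^{d+2}+\omega\big).$$
Here $\varepsilon^{d+2}\le\tau^3\le\omega$. Also $r^{d+2}\le2b^dC_*r^2\tilde\omega\le\tilde\omega$ for small $\tau_0$. Thus $\chi\le C\tilde\omega$, with $C$ independent of $C_*$. By (4), the polynomial factor can be absorbed, and (6) follows. $\square$

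### 5.2 Proofs of the main theorems

*Proof of Theorem 1.* Put $\Phi_*=n\min\{\alpha,\omega\}$ and $k^\circ=\lceil n\alpha\rceil$. By (4), $k^\circ\in[k_{\min},k_{\max}]$. Since $h^d/\alpha^{1/d}=\alpha$, we have $\Phi(k^\circ)\ge\Phi_*/2$. Proposition 1 gives
$$e(k^*)\le e(k^\circ)\le e^{-c\Phi_*}.\tag{13}$$
By Proposition 7(a), $e(k)\ge e^{-C\max\{k,k_{\min}\}}$ for $k\le k_{\max}$. By (4), $k_{\min}/\Phi_*$ is as small as we wish. Hence (13) forces $k^*\ge c\Phi_*$.

For the upper bound, suppose first that $\omega\ge\alpha$. Put $k'=\lceil C'n\alpha\rceil$ for a constant $C'\ge1$. For large $A$ we have $k'\le k_{\max}$ and $ar_{k'}\ge ah^{d/(d+1)}\ge h$. Proposition 7(b) gives
$$e(k)\ge\exp\big(-C(C')^{-1/d}n\alpha\big)\qquad(k\ge k').$$
For large $C'$ this exceeds the bound in (13), so $k^*<k'$.

Now suppose that $\omega<\alpha$. Then $\bar\tau^3<\alpha$, so $\tau\le\tau_0$ for large $A$. Proposition 11 gives $k^*<C_2n\tilde\omega$. Since $h^{d+2}\le\alpha$, we have $\tilde\omega\le2\min\{\alpha,\tilde\omega\}$, and the upper bound follows.

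Finally, $\bar\tau\ge h^{(d+1)/2}$ implies $\tilde\omega\le2\omega$. For $d\ge3$ this condition follows from $\bar\tau\ge h^2$. For $d=2$ it is the stated assumption. $\square$

*Proof of Theorem 2.* The upper bound is Proposition 1. For the lower bound, take the largest of the applicable bounds in Proposition 7. If (b) does not apply, then $nh^d/r_k\ge ck$. If (c) does not apply, then $n\omega\ge ck$. In both cases the missing bound follows from (a). For $k>k_{\max}$, apply (b) at $k_{\max}$. $\square$

*Proof of Theorem 3.* Apply Lemma 10 with $g=0$ and $\theta=\bar\theta=0$, and assume also $\mathcal N_{k_{\max}}$. These events fail with probability at most $Cn^{-5}\le n^{-4}$.

All retained points lie in the sets $D^{(i)}$. Those in one set are connected at $k_{\min}$ and number more than $\delta n$. No edge joins two of the sets at $k_{\max}$. So for every $k$ in between, the components of $\tilde G_k$ are the sets of retained points in $D^{(1)},\dots,D^{(m)}$. The bounds on the ratio follow from Lemma 10(c) and $\delta n\le N_{\rm cl}\le n$. $\square$

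## 6 Discussion

The analysis in [9] works on the event that the density estimate is accurate at all sample points, and adds the probability of the complement as a separate term. On that event, clusters merge only if a single edge crosses the region between them, and this leads to a linear $k$. But the effect of an inaccurate estimate depends on $k$. Longer edges need fewer local errors to join two clusters, and they attach islands that shorter edges leave alone. The first effect gives the scale $nh^{d^2/(d+1)}$. The second is the trade-off anticipated in [9], and it gives the scale $n\tau^2(\tau+h)$.

The gain from an optimal $k$ concerns the graph error only. The total failure probability also contains $\mathrm P(\mathcal R^c)$, which no choice of graph can change. Its natural bound, $ne^{-cnh^d\varepsilon^2}$, is much larger than the minimal graph error. We therefore locate the maximizer of the success probability without claiming a faster rate for the total error. In practical terms, increasing $k$ beyond the order in Theorem 1 costs computation and gives a strictly smaller success probability than the optimum.

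One range of parameters is not fully resolved. For $d=2$ and $A\varepsilon\le\tau\ll h^{3/2}$, we know the exponent of the graph error, but we only place $k^*$ between the orders $nh\tau^2$ and $nh^4$. In this range our island is more expensive to create than the excess of background points. We have also not treated $d=1$ or kernels of unbounded support. Finally, the orders found here are the same for the mutual and the symmetric graph, and comparing the two would require sharp constants.
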